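# A Bias Need Not Be Named: Optimal Rates for Multicalibrated LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge can be multicalibrated on a learned representation of its inputs, but its biases are defined on the inputs themselves. Barbera et al. (2026) bound the bias that remains on a group unknown to the calibrator. Their bound contains two products of approximation errors and a penalty of order $\sqrt\alpha$, where $\alpha$ is the multicalibration tolerance. With $n$ human labels this penalty is of order $n^{-1/4}$, against $n^{-1/2}$ for a group named in advance. We give a multicalibrator that removes the penalty and keeps the product structure. For trees of fixed depth, and for every dictionary of bounded overlap, the statistical error on each unnamed group is $\widetilde O(n^{-(1+\beta)/(3+\beta)})$, where $\beta\in[0,1]$ is a margin exponent at the endpoints of the confidence bands. The rate is $n^{-1/3}$ for every distribution. It is $n^{-1/2}$ whenever the preference probability has a bounded density, although that probability cannot itself be estimated so quickly. We prove that these exponents are optimal, that multicalibration alone does not imply them, and that the overlap condition cannot be dropped.

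## 1 Introduction

Language models are widely used to predict which of two answers a person would prefer. Their verdicts depend on incidental features, such as the order, length and origin of the answers (Zheng et al., 2023). Barbera et al. (2026) treat each such bias as miscalibration on a group. Their method, CaLLM, multicalibrates the judge (Hébert-Johnson et al., 2018) by fitting boosted trees to an embedding of the comparison.

Their main theorem explains why this protects groups that the calibrator never sees. Leaving out band and group probabilities, it bounds the bias by

$$\alpha+\lambda\varphi+\psi\,\bigl(e+\sqrt{C\alpha}\,\bigr).$$

Here $\lambda$ and $\varphi$ measure the label and group information lost by the embedding. The errors $e$ and $\psi$ measure how well the calibrator's functions approximate the judge's residual and the group, and $C$ is an $\ell_1$ budget. The square root is expensive. Even if the embedding loses nothing and $e=0$, the theorem needs about $\varepsilon^{-4}$ labels to guarantee bias $\varepsilon$. A named group needs only $\varepsilon^{-2}$.

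We show that this gap can be closed. The square root is unavoidable for an arbitrary multicalibrated score, so we construct a particular one. Most of its estimation error is noise that averages out over any fixed group and is too small to move a comparison into another confidence band.

**Our contributions.**

- (i) We give a multicalibrator whose bias decomposition has no square-root penalty (Theorem 1).
- (ii) For trees of fixed depth, we reduce the number of labels from $\varepsilon^{-4}$ to $\widetilde O(\varepsilon^{-2})$ under a margin condition, and to $\widetilde O(\varepsilon^{-3})$ without it. The coordinates of the embedding may be arbitrarily dependent (Corollary 1).
- (iii) We prove matching lower bounds for all margin exponents in $[0,1]$. We also determine how much squared error must be accepted in exchange for low bias (Proposition 1 and Theorem 2).
- (iv) We show that the noise in our score does not harm the judge's decisions (Proposition 2).

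## 2 Preliminaries

**LLM-as-a-judge.** A comparison $X$ consists of a prompt and two responses, and $Y\in\{0,1\}$ records the human preference. The calibrator sees $n$ independent copies of $(Z,Y)$, where $Z=\phi(X)\in\mathbb R^d$ is a representation. As in CaLLM, the base score $f_0\in[0,1]$ is a function of $Z$. We write $\eta(Z)=\mathbb E[Y\mid Z]$.

A *score* $f$ is a $[0,1]$-valued function of $Z$ and possibly of an independent seed. Its accuracy is $\mathrm{Acc}(f)=\mathbb P(\mathbb I\{f\ge1/2\}=Y)$. The $L^2$ norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ average over a fresh comparison and seed, with the calibration data fixed. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the $\ell_1$ norm of a vector.

**Bias groups.** A group is a measurable indicator $g(X)$, and we put $\gamma(Z)=\mathbb E[g\mid Z]$. Let $\mathcal I$ be a finite collection of subintervals of $[0,1]$, called bands. For $I\in\mathcal I$ and a bounded function $u$, let

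$$B_I=\{f\in I\},\qquad \Delta_{u,I}(f)=\mathbb E\bigl[(Y-f)\,u\,\mathbb I_{B_I}\bigr].$$

**Definition 1 (Per-group bias; Barbera et al., 2026).** With the maximum taken over bands whose denominator is positive,

$$\mathrm{bias}_{g,\mathcal I}(f)=\max_{I\in\mathcal I}\frac{|\Delta_{g,I}(f)|}{\mathbb P(g=1,B_I)}.$$

**Multicalibration.** The calibrator has a dictionary $\mathcal H=\{h_1,\dots,h_m\}$ of functions $\mathbb R^d\to[0,1]$. We write $\mathbf h=(h_1,\dots,h_m)$.

**Definition 2 (Multicalibration).** A score $f$ is $\alpha$-multicalibrated if $|\Delta_{h,I}(f)|\le\alpha$ for all $h\in\mathcal H$ and $I\in\mathcal I$.

Barbera et al. multiply $\alpha$ by a scale $\tau_h\le1/2$. We omit this factor. Their proof applies to Definition 2 with $\alpha$ in place of $\alpha\tau_h$.

**Overlap and margin.** Let $\mathcal E$ consist of $0$, $1$ and the endpoints of the bands. For $v\in[0,1]$, let $\operatorname{dist}(v)$ be the distance from $v$ to $\mathcal E$. Set $\operatorname{dist}(v)=0$ outside $[0,1]$.

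**Definition 3 (Overlap and margin).** The dictionary has *overlap* $M\ge1$ if $\sum_jh_j(z)^2\le M$ for all $z$. For $\beta\in[0,1]$ and $s\in(0,1]$, the distribution has *margin* $(\beta,s)$ if

$$\mathbb P\bigl(\operatorname{dist}(\eta)\le t\bigr)\le(t/s)^\beta\qquad\text{for all }t>0 .$$

The leaves of $M$ trees have overlap $M$, however many leaves there are. Margin $(0,s)$ is no restriction, and decreasing $s$ only weakens the condition. Margin $(1,s)$ holds with $s=1/(2B|\mathcal E|)$ if $\eta(Z)$ has a density bounded by $B$. If $\eta$ merely stays away from $0$ and $1$, it holds for some $s>0$ for almost every choice of the interior endpoints, because distribution functions are differentiable almost everywhere.

## 3 Multicalibration without the Square-Root Penalty

We consider the following task.

> **Given:** $n$ labelled comparisons, a base score, a representation, a dictionary and a collection of bands.
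>
> **Do:** Return one multicalibrated score whose bias on each fixed group is as small as possible, without receiving any information about the group.

There are three obstacles. **First**, regularization shrinks all predictions in a region in the same direction, and a group can line up with that error. We therefore impose no $\ell_1$ constraint on well-populated features, which replaces shrinkage by noise. **Second**, bands depend on the score, so noise that crosses an endpoint becomes bias. We therefore work in stages and allow less noise closer to the endpoints. **Third**, the product $\psi e$ requires multicalibration, and a generic multicalibration step could destroy the cancellation of the noise. We use an online step that moves the score very little.

### 3.1 Bias Guarantees for Unnamed Groups

For a group $g$ and a score $f$, the information lost by the representation is

$$\lambda_I^2=\mathbb E\bigl[(\mathbb E[Y\mid X]-\eta)^2\mid B_I\bigr],\qquad \varphi_I^2=\mathbb E\bigl[(g-\gamma)^2\mid B_I\bigr].$$

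These are the quantities of Barbera et al., with the seed counted as part of the representation. For a function $h$ and a budget $C\ge1$, the approximation errors are

$$\psi=\|\gamma-h\|,\qquad e=\min_{\|c\|_1\le C}\|\eta-f_0-c^\top\mathbf h\| .$$

Theorem 1 of Barbera et al. states that, for $h\in\mathcal H$ and $\alpha$-multicalibrated $f$,

$$\mathrm{bias}_{g,\mathcal I}(f)\le\max_{I\in\mathcal I}\frac{\alpha+\mathbb P(B_I)\Bigl[\lambda_I\varphi_I+\psi_I\Bigl(e_I+\sqrt{C\alpha/\mathbb P(B_I)}\Bigr)\Bigr]}{\mathbb P(g=1,B_I)}. \tag{1}$$

Here $\psi_I$ and $e_I$ are the approximation errors conditional on $B_I$, with $f$ in place of $f_0$.

Fix $\delta\in(0,1/2)$ and put

$$\ell=\log\frac{2mn|\mathcal I|}{\delta},\qquad \nu=\frac{C^2M\ell^2}{n},\qquad \epsilon_n=\Bigl(\frac{\nu^{1+\beta}}{s^{2\beta}}\Bigr)^{1/(3+\beta)} .$$

Thus $\epsilon_n=\nu^{1/3}$ for $\beta=0$, and $\epsilon_n=\sqrt{\nu/s}$ for $\beta=1$.

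**Theorem 1 (Bias decomposition without the square root).** *There are a universal constant $K$ and an algorithm with the following property. Suppose that $\mathcal H$ has overlap $M$, that the distribution has margin $(\beta,s)$ with $s\ge\nu^{1/3}$, and that $K\sqrt\nu\le\alpha\le1$. Given the sample and $(f_0,\mathcal H,\mathcal I,M,C,\beta,s,\alpha,\delta)$, the algorithm returns a score $f$. For each group $g$, with probability at least $1-\delta$, the score is $\alpha$-multicalibrated and every $[0,1]$-valued $h=a^\top\mathbf h$ satisfies*

$$\mathrm{bias}_{g,\mathcal I}(f)\le\max_{I\in\mathcal I}\frac{(1+2\|a\|_1)\,\alpha+\mathbb P(B_I)\lambda_I\varphi_I+\psi\chi}{\mathbb P(g=1,B_I)},$$

*where*

$$\chi=\begin{cases}K\sqrt\ell\,e&\text{if }\alpha\ge K\ell\,\epsilon_n,\\[2pt] K\bigl(\sqrt\ell\,e+\nu^{1/3}\bigr)&\text{otherwise.}\end{cases}$$

*More precisely, each numerator bounds $|\Delta_{g,I}(f)|$. If no value of $Z$ has probability above $1/n$, the same conclusions hold for a score without a seed, with $(2\alpha,2\delta)$ in place of $(\alpha,\delta)$.*

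*Proof.* See Appendix A.2. ∎

To compare with (1), fix $C$, $M$ and $s$, and take $\alpha$ of order $n^{-1/2}$ up to logarithms. No smaller tolerance is attainable in general, since even a mean cannot be estimated faster. With no margin assumption, the penalty $\sqrt\alpha$ in (1) becomes $\alpha^{2/3}$. With $\beta=1$ it disappears, and the numerator is

$$\mathbb P(B_I)\lambda_I\varphi_I+\widetilde O\bigl(\psi e+n^{-1/2}\bigr).$$

Naming a group then removes the two products, but it does not improve the statistical rate. A family $\mathcal G$ of groups is covered simultaneously by replacing $\delta$ with $\delta/|\mathcal G|$.

The term $\psi e$ is pooled over bands and carries a factor $K\sqrt\ell$. Our score is multicalibrated, so (1) also applies to it and one may use the smaller bound. The approximation assumptions are comparable as well. Suppose the bands partition $[0,1]$, and let $f_0$ be any score with errors $e_I$ in (1). The dictionary $\{h_j\mathbb I\{f_0\in I\}\}$ has the same overlap as $\mathcal H$, and with budget $C|\mathcal I|$ it gives $e^2\le\sum_I\mathbb P(f_0\in I)\,e_I^2$.

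CaLLM's default calibrator, MCGrad (Tax et al., 2026), uses trees. This infinite class reduces to a dictionary whose overlap is polylogarithmic in $n$.

**Corollary 1 (Trees).** *Define $e$ using all combinations, of $\ell_1$ norm at most $C$, of $[0,1]$-valued axis-aligned trees of depth at most $D$. Let $\psi$ be the infimum of $\|\gamma-h\|$ over such trees $h$. There is an algorithm whose score satisfies, for each group $g$ and with probability at least $1-\delta$,*

$$\mathrm{bias}_{g,\mathcal I}(f)\le\max_{I\in\mathcal I}\frac{\mathbb P(B_I)\lambda_I\varphi_I+\widetilde O(\psi e+\epsilon)}{\mathbb P(g=1,B_I)} .$$

*Here $\epsilon=(C^2d^D/n)^{1/3}$ for every distribution, and $\epsilon=(C^2d^D/(sn))^{1/2}$ under a known margin $(1,s)$. The hidden factor is $(D\log(dn|\mathcal I|/\delta))^{O(D)}$.*

*Proof.* See Appendix A.3. ∎

### 3.2 Necessity and Tightness

Bounded overlap and a margin do not improve (1) for every multicalibrated score.

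**Proposition 1 (Multicalibration alone is not enough).** *For each $0<\alpha\le1/32$ there is an instance with $M=1$, $C=2$, margin $(1,1/4)$ and $e=\lambda_I=0$ in which an $\alpha$-multicalibrated score has bias $\sqrt{2\alpha}$.*

*Proof.* See Appendix A.4. ∎

The next theorem applies to all algorithms. Its groups are fixed before the sample is drawn, and its expectations are over the sample and the algorithm's randomness.

**Theorem 2 (Lower bounds).** *There is a universal $c>0$ such that the following hold for every algorithm. All instances have $X=Z$, $C=1$, $e=\lambda_I=0$ and $m=O(n^2)$.*

*(a) For each $\beta\in[0,1]$ there are an instance with $M=1$ and margin $(\beta,1/4)$, a group $g$, and a band $I$ of $\mathcal I=\{[0,\frac12),[\frac12,1]\}$ such that*

$$\mathbb E|\Delta_{g,I}(f)|\ge c\,n^{-(1+\beta)/(3+\beta)} .$$

*(b) Let $s\in(0,1]$ and $\max\{1,10^4s^2\}\le M\le ns^3$. There are an instance with overlap $M$, the single band $I=[0,1]$ and margin $(1,1/4)$, and a group $g$, such that*

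$$\mathbb E\|f-\eta\|^2>s^2\qquad\text{or}\qquad \mathbb E|\Delta_{g,I}(f)|\ge c\,\frac{M^{1/4}}{\sqrt{ns}} .$$

*Proof.* See Appendix A.5. ∎

Part (a) matches the exponent of Theorem 1. Its dictionary consists of differences of two stumps, so it matches Corollary 1 too, with $C=2$.

In part (b), the first alternative is impossible when $s=1$. Taking $M=n$ then shows that, without an overlap bound, no algorithm beats the rate $n^{-1/4}$ of (1). Taking $M=1$ and $s=n^{-1/3}$ shows that an algorithm which estimates $\eta$ at rate $n^{-1/3}$ has bias of order at least $n^{-1/3}$. So Theorem 1 cannot be obtained by first estimating $\eta$ well and then applying Cauchy–Schwarz.

### 3.3 Predictive Performance

Our score is deliberately noisy, and the parameter $s$ limits the noise.

**Proposition 2 (Squared error and accuracy).** *With probability at least $1-\delta$, the seeded score of Theorem 1 satisfies $\|f-\eta\|\le K(s+\sqrt\ell\,e)$. If $1/2\in\mathcal E$, it also satisfies*

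$$\mathrm{Acc}(f)\ge\mathrm{Acc}(\eta)-\alpha-\chi .$$

*Proof.* See Appendix A.6. ∎

Let $\beta=1$, $e=0$ and $C=M=1$. Since $s$ may be decreased down to $\nu^{1/3}$, we obtain root mean squared error $O(s)$ together with $|\Delta_{g,I}|\le\mathbb P(B_I)\lambda_I\varphi_I+\widetilde O(1/\sqrt{ns})$. By Theorem 2(b), this trade-off is optimal up to logarithms. The accuracy bound has no additive term $s$, and its benchmark $\eta$ is the most accurate score based on the representation.

## 4 Related Work

**Multicalibration and unobserved groups.** The setting, the term $\lambda_I\varphi_I$ and the use of a proxy $h$ are due to Barbera et al. (2026). Bharti et al. (2025) bound violations on an unobserved group through the error of a proxy, which gives a bound that does not vanish with $n$ when the proxy is imperfect. Globus-Harris et al. (2023) relate multicalibration to squared error, and Ye and Li (2026) study the span of functions on which boosting calibrates. For specified groups, Collina et al. (2026) and Noarov and Roth (2026) determine the sample complexity. The latter reach tolerance $\widetilde O(n^{-1/2})$ on finite families of tests, which yields $n^{-1/4}$ when inserted in (1).

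**Undersmoothing.** Trading bias for variance to improve plug-in estimates is classical (Goldstein and Messer, 1992; Bickel and Ritov, 2003). It has been developed for tree-like dictionaries by van der Laan et al. (2019) and Qiu et al. (2020). Those results concern smooth functionals, whereas $\Delta_{g,I}$ contains a discontinuous function of the estimate. The estimation rate $\widetilde O(n^{-1/3})$ is known for such dictionaries (Bibaut and van der Laan, 2019; Fang et al., 2021), and it accounts for the exponent $1/3$ when $e=0$. To our knowledge, the faster rates for band-wise bias and their combination with the product $\psi e$ are new.

**Techniques.** The margin condition and the construction in Theorem 2(a) follow the classification literature (Audibert and Tsybakov, 2007). Refitting near a boundary is familiar from active learning (Minsker, 2012). Our online step combines fixed-point forecasting (Foster and Hart, 2021; Gupta et al., 2022; Farina and Perdomo, 2026) with the Prod update (Cesa-Bianchi et al., 2007). Hu et al. (2026) study the related problem of recalibrating a given online forecaster. Removing the seed by fixing it on lexicographic cells is taken from Noarov and Roth (2026).

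## 5 Conclusion

The square root in the known bias guarantee can be removed by changing the calibrator. Under bounded overlap and a margin condition, unnamed groups have the same statistical rate as named ones, up to logarithms.

**Limitations and future work.** Our results are theoretical, and the hidden factors grow quickly with tree depth. The algorithm takes $C$ and the margin parameters as inputs. Our lower bounds match in $n$, but we have not determined the optimal dependence on $C$ and $M$. The guarantee does not cover groups chosen after inspecting the score, and it weakens for rare groups, as (1) does. We also leave open whether trees admit the rate $n^{-1/2}$ with less noise than general dictionaries require.

## References

- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- C. Barbera, L. Stradiotti, L. Cascioli, L. Perini, N. Tax, D. Haimovich, J. Davis, A. Passerini and A. Pugnana. A CaLLM judge is a better judge: Mitigating bias in LLM-as-a-judge. arXiv:2610.18108, 2026.
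- B. Bharti, M. V. Clemens-Sewall, P. Yi and J. Sulam. Multiaccuracy and multicalibration via proxy groups. *ICML*, 2025.
- A. Bibaut and M. van der Laan. Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. Preprint, 2019.
- P. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 2003.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
- B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.*, 2021.
- G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.
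- D. Foster and S. Hart. Forecast hedging and calibration. *J. Polit. Econ.*, 2021.
- I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.
- L. Goldstein and K. Messer. Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.*, 1992.
- V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
- S. Minsker. Plug-in approach to active learning. *JMLR*, 2012.
- G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
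- H. Qiu, A. Luedtke and M. Carone. Universal sieve-based strategies for efficient estimation using machine learning tools. arXiv:2003.01856, 2020.
- N. Tax et al. MCGrad: Multicalibration at web scale. *KDD*, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- M. van der Laan, D. Benkeser and W. Cai. Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607, 2019.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- H. Ye and H. Li. Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364, 2026.
- L. Zheng et al. Judging LLM-as-a-judge with MT-Bench and Chatbot Arena. *NeurIPS*, 2023.

## A Proofs

### A.1 Conventions and Standard Tools

The notations $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on $K$, which is chosen last. We split the sample into batches of size $N=\lfloor n/(7\ell)\rfloor$ and put

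$$\kappa=\sqrt{\ell/N},\qquad \delta_0=m|\mathcal I|\exp(-\ell)=\frac{\delta}{2n}.$$

The hypothesis $K\sqrt\nu\le1$ gives $n\ge K^2\ell^2$. Hence, for large $K$, we have $\kappa\le1/4$, $C^2M\kappa^2\lesssim\nu$ and $\kappa\lesssim\alpha/K$. Moreover, a total failure probability of $O(\ell\delta_0)$ is at most $\delta$.

Besides the inequalities of Hoeffding and Azuma, we use four standard facts.

**(F1) Chernoff bound.** Let $\hat\mu$ be the average of $N$ i.i.d. variables in $[0,B]$ with mean $\mu$. Except with probability $2\exp(-\ell)$, both $\hat\mu\lesssim\mu+B\kappa^2$ and $\mu\lesssim\hat\mu+B\kappa^2$.

**(F2) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Consider $N$ i.i.d. positive semidefinite $m\times m$ matrices with mean $\mathrm{Id}$ and norm at most $B$. Except with probability $2m\exp(-N/(8B))$, their average has all its eigenvalues in $[1/2,2]$.

**(F3) Talagrand's comparison inequality** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Let $V\ni0$ be a compact subset of a Euclidean space, with Gaussian width $w(V)$. Let $(X_v)_{v\in V}$ be a continuous centered process with $X_0=0$ and $\mathbb P(|X_v-X_{v'}|>x)\le2\exp(-Nx^2/\|v-v'\|^2)$. Except with probability $2\exp(-\ell)$,

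$$\sup_{v\in V}|X_v|\lesssim N^{-1/2}\bigl(w(V)+\sqrt\ell\,\operatorname{diam}V\bigr).$$

The convex hull of $k$ vectors of norm at most $B$ has width at most $B\sqrt{2\log k}$.

**(F4) Nets for intervals** (Haussler and Welzl, 1987). Draw $n$ i.i.d. points in $\mathbb R$, or in $\mathbb R^d$ with the lexicographic order. Except with probability $\delta'$, every interval containing none of them has probability $O(\log(2n/\delta')/n)$.

### A.2 Proof of Theorem 1

The three lemmas below construct and analyse the three steps of the algorithm.

#### Step 1: Regression with a prescribed noise level

**Lemma 1.** *Fix a set $A\subseteq\mathbb R^d$ of probability $q$ and a scale $t\in(0,1]$. From a fresh batch $(Z_i,Y_i)_{i\le N}$ one can compute a function $\hat\eta$ on $A$. From the $Z_i$ alone one can compute a set $G\subseteq A$ and functions $w_1,\dots,w_N$. On an event determined by the $Z_i$, of probability $1-O(\delta_0)$,*

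$$\mathbb P(A\setminus G)\le q/8,\qquad \sum_i\langle w_i,u\rangle^2\le\frac{2\|u\|^2}{N}\quad\text{for all }u\in L^2 . \tag{2}$$

*Let $\xi_i=Y_i-\eta(Z_i)$ and $\zeta^\circ=\sum_iw_i\xi_i$. With probability $1-O(\delta_0)$ we have $\hat\eta=\eta+\zeta+r$ on $A$, where $\zeta$ and $r$ vanish outside $A$ and*

$$|\zeta|\le t\ \text{ on }G,\qquad\|\zeta\|^2\le qt^2,\qquad\|\zeta-\zeta^\circ\|^2\le\frac1n,\qquad\|r\|^2\lesssim e^2+\frac\nu t. \tag{3}$$

*Proof.* Let $\mathbf x=\mathbf h\,\mathbb I_A$ and $\mathbf x_i=\mathbf x(Z_i)$. Put $\Sigma=\mathbb E[\mathbf x\mathbf x^\top]$ and $\hat\Sigma=N^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$. Set

$$\rho=16M\kappa^2,\qquad p=64M\kappa^2/t^2,\qquad S=\{j:\hat\Sigma_{jj}\ge p\}.$$

The estimator is $\hat\eta=f_0+\hat\theta^\top\mathbf x$, where

$$\hat\theta=\operatorname*{arg\,min}_{\theta:\ \|\theta_{S^c}\|_1\le C}\ \frac1N\sum_{i:Z_i\in A}\bigl(Y_i-f_0(Z_i)-\theta^\top\mathbf x_i\bigr)^2+\rho\sum_j\theta_j^2 .$$

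*The design.* Apply (F2) to the matrices $\mathbf x_i\mathbf x_i^\top+\rho\,\mathrm{Id}$, multiplied on both sides by $(\Sigma+\rho\,\mathrm{Id})^{-1/2}$. The resulting norms are at most $M/\rho+1\le2M/\rho$. So, except with probability $2m\exp(-\ell)$,

$$\tfrac12(\Sigma+\rho\,\mathrm{Id})\preceq\hat\Sigma+\rho\,\mathrm{Id}\preceq2(\Sigma+\rho\,\mathrm{Id}). \tag{4}$$

Assume (4) from now on. Since $p\ge4\rho$, each $j\in S$ has $\Sigma_{jj}\ge(p-\rho)/2\ge p/4$. Since $\operatorname{tr}\Sigma\le Mq$, it follows that $|S|\le4Mq/p$. Define

$$\Gamma=\hat\Sigma_{SS}+\rho\,\mathrm{Id},\qquad w_i=\frac1N\mathbf x_S^\top\Gamma^{-1}\mathbf x_{i,S},\qquad W=\sum_iw_i^2,\qquad G=A\cap\{\ell W\le t^2\},$$

with $w_i=0$ if $S$ is empty. We have $W\le\mathbf x_S^\top\Gamma^{-1}\mathbf x_S/N$, so (4) gives

$$\mathbb E\,W(Z)\le\frac{\operatorname{tr}(\Gamma^{-1}\Sigma_{SS})}{N}\le\frac{2|S|}{N}\le\frac{qt^2}{8\ell}. \tag{5}$$

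Markov's inequality proves the first part of (2).

For the second part, let $\mathbf u=\mathbb E[u\,\mathbf x_S]$. By Cauchy–Schwarz, $(\theta^\top\mathbf u)^2\le\|u\|^2\,\theta^\top\Sigma_{SS}\theta$ for every $\theta$. Therefore

$$\sum_i\langle w_i,u\rangle^2\le\frac{\mathbf u^\top\Gamma^{-1}\mathbf u}{N}\le\frac{2\,\mathbf u^\top(\Sigma_{SS}+\rho\,\mathrm{Id})^{-1}\mathbf u}{N}\le\frac{2\|u\|^2}{N}.$$

*The noise.* Put $\zeta=\zeta^\circ\,\mathbb I\{(\zeta^\circ)^2\le\ell W\}$. The first two claims in (3) follow from the definition of $G$ and from (5).

Given the $Z_i$, the $\xi_i$ are independent and centered, and each ranges over an interval of length one. Hoeffding's inequality gives $\mathbb P(\zeta^\circ(z)^2>xW(z))\le2\exp(-2x)$. Integrating this tail, the conditional mean of $\|\zeta-\zeta^\circ\|^2$ is at most

$$(2\ell+1)\exp(-2\ell)\,\mathbb E\,W(Z)\le\exp(-2\ell).$$

By Markov's inequality, the third claim fails with probability at most $\exp(-\ell)$.

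*The remainder.* Write $\eta=f_0+c^\top\mathbf h+\varepsilon$ with $\|c\|_1\le C$ and $\|\varepsilon\|=e$. Note that $|\varepsilon|\le2C$. In $\mathbb R^N\times\mathbb R^m$, with Euclidean norm $|\cdot|$, define

$$\mathbf D\theta=\Bigl(\bigl(\tfrac{\theta^\top\mathbf x_i}{\sqrt N}\bigr)_i,\ \sqrt\rho\,\theta\Bigr),\qquad \mathbf b=\Bigl(\bigl(\tfrac{(\varepsilon\mathbb I_A)(Z_i)}{\sqrt N}\bigr)_i,\ -\sqrt\rho\,c\Bigr),\qquad \boldsymbol\xi=\Bigl(\bigl(\tfrac{\xi_i\mathbb I_A(Z_i)}{\sqrt N}\bigr)_i,\ 0\Bigr).$$

The objective equals $|\mathbf b+\boldsymbol\xi-\mathbf D(\theta-c)|^2$. By (F1), $|\mathbf b|^2\lesssim e^2+C^2\kappa^2+\rho C^2\lesssim e^2+\nu$.

Let $\Pi$ be the orthogonal projection onto the span of the columns $\mathbf D_j$, $j\in S$, and let $\mathbf v=\Pi^\perp\mathbf D(\hat\theta-c)$. The coordinates in $S$ are unconstrained, so

$$\Pi\mathbf D(\hat\theta-c)=\Pi(\mathbf b+\boldsymbol\xi).$$

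The remaining coordinates minimize $|\Pi^\perp(\mathbf b+\boldsymbol\xi-\mathbf D(\theta-c))|$ over a ball containing $c_{S^c}$. Comparing with $c_{S^c}$ gives

$$|\mathbf v|^2\le2\,\mathbf v^\top(\mathbf b+\boldsymbol\xi)\le2|\mathbf v||\mathbf b|+4C\max_{j\notin S}\bigl|(\Pi^\perp\mathbf D_j)^\top\boldsymbol\xi\bigr| .$$

For $j\notin S$, the vector $\Pi^\perp\mathbf D_j$ depends only on the $Z_i$ and has squared norm at most $p+\rho\le2p$. By Hoeffding's inequality, the maximum is at most $\kappa\sqrt p$ except with probability $2m\exp(-\ell)$. Hence

$$|\mathbf v|^2\lesssim|\mathbf b|^2+C\sqrt M\kappa^2/t\lesssim e^2+\nu/t .$$

Let $\theta^\circ$ be supported on $S$, with $\theta^\circ_S=\Gamma^{-1}N^{-1}\sum_i\mathbf x_{i,S}\,\xi_i$. Then $\mathbf D\theta^\circ=\Pi\boldsymbol\xi$ and $(\theta^\circ)^\top\mathbf x=\zeta^\circ$. Thus $\mathbf D(\hat\theta-c-\theta^\circ)=\mathbf v+\Pi\mathbf b$, and (4) yields

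$$\|(\hat\theta-c-\theta^\circ)^\top\mathbf x\|^2\le2|\mathbf v+\Pi\mathbf b|^2\lesssim e^2+\nu/t .$$

The last claim in (3) follows, because $r=(\hat\theta-c-\theta^\circ)^\top\mathbf x-\varepsilon\mathbb I_A+(\zeta^\circ-\zeta)$. ∎

#### Step 2: Keeping the noise away from the endpoints

Let $\mathcal T$ be the family of the $2m|\mathcal I|$ tests $T(z,v)=\pm h_j(z)\,\mathbb I\{v\in I\}$. For weights $\theta\in[0,\infty)^{\mathcal T}$, put $\Lambda_\theta=\sum_T\theta_TT$. Write $[x]_a$ for the projection of $x$ onto $[-a,a]$.

**Lemma 2.** *From at most $\ell+2$ batches one can compute functions $\tilde f:\mathbb R^d\to[0,1]$ and $R:\mathbb R^d\to[0,s]$ with the following property. For each group $g$, with probability $1-O(\ell\delta_0)$, we have $\tilde f=\eta+\zeta+r_1+r_2$, where:*

*(a) $|\zeta|\le R$ and $\operatorname{dist}(\tilde f)\ge6R$;*

*(b) $\|r_1\|_1\lesssim\ell\epsilon_n$, $\ \|r_1\|\lesssim\nu^{1/3}$ and $\|r_2\|\lesssim\sqrt\ell\,e$;*

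*(c) $|\langle\zeta,u\,\mathbb I\{\tilde f\in I\}\rangle|\lesssim\kappa$ for all $u\in\mathcal H\cup\{\gamma\}$ and $I\in\mathcal I$;*

*(d) $|\langle\zeta,[\Lambda_\theta(\cdot,\tilde f)]_{4R}\rangle|\lesssim\kappa\,(\|\theta\|_1+1/n)$ for all $\theta$.*

*Proof.* Put

$$\sigma=(\nu s^\beta)^{1/(3+\beta)},\qquad J=\lfloor\log_2(s/\sigma)\rfloor,\qquad s_k=2^{-k}s .$$

The assumption $s\ge\nu^{1/3}$ gives $\nu^{1/3}\le\sigma\le s$. Hence $\sigma\le s_J<2\sigma$ and $0\le J\le\frac13\log_2n\le\ell/2$. Also $\epsilon_n=\nu/\sigma^2$, and

$$\nu/s_k^3\le\nu/\sigma^3=(\sigma/s)^\beta\le(s_k/s)^\beta\qquad(k\le J). \tag{6}$$

*Construction.* Start with $A_0=\mathbb R^d$. At stage $k=0,\dots,J$, run Lemma 1 twice on $(A_k,s_k)$, using two fresh batches. Mark the objects of the first run, the pilot, with primes. Define

$$F_k=G_k\cap G_k'\cap\{\operatorname{dist}(\hat\eta_k')\ge8s_k\},\qquad A_{k+1}=A_k\setminus F_k .$$

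On $F_k$, let $\tilde f$ be the projection of $\hat\eta_k$ onto $[\hat\eta_k'-2s_k,\hat\eta_k'+2s_k]$, and set $R=s_k$ and $\zeta=\zeta_k$. On $A_{J+1}$, let $\tilde f$ be the projection of $\hat\eta_J'$ onto $[0,1]$, and set $R=\zeta=0$.

The set $A_k$ is independent of the batches of stage $k$. So (2) and (3) hold for all runs with probability $1-O(\ell\delta_0)$, and (a) follows.

*Proof of (b).* Let $r=\tilde f-\eta-\zeta$ and $q_k=\mathbb P(A_k)$. On $F_k$ we have $|\zeta_k-\zeta_k'|\le2s_k$, so the projection moves $\hat\eta_k$ by at most $|r_k|+|r_k'|$. Here $r_k$ and $r_k'$ denote the remainders of the two runs at stage $k$. Thus

$$|r|\le2|r_k|+|r_k'|\quad\text{on }F_k. \tag{7}$$

A point of $A_{k+1}$ lies outside $G_k\cap G_k'$, or has $|r_k'|>s_k$, or has $\operatorname{dist}(\eta)\le10s_k$. By (2), (3), (6) and the margin condition,

$$q_{k+1}\le q_k/4+O(\omega_k),\qquad\text{where }\omega_k=(s_k/s)^\beta+e^2/s_k^2 .$$

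Since $\omega_0\ge1$ and $\omega_k\le2\omega_{k+1}$, induction gives $q_k\lesssim\omega_k$.

On $A_{J+1}$ we have $|r|\le|\zeta_J'|+|r_J'|$, and $\|\zeta_J'\|^2\le q_Js_J^2\lesssim\nu/\sigma+e^2$. Partition the space into $U_k=F_k$ for $k<J$ and $U_J=A_J$. Together with (7), we obtain

$$\|r\,\mathbb I_{U_k}\|^2\lesssim e^2+\nu/s_k\qquad(k\le J).$$

We now define the two components in the statement. Let $r_2$ be the restriction of $r$ to the pieces $U_k$ with $e^2>\nu/s_k$, and let $r_1=r-r_2$. Then $\|r_2\|^2\lesssim\ell e^2$, and

$$\|r_1\|^2\lesssim\sum_k\nu/s_k\lesssim\nu/\sigma\le\nu^{2/3}.$$

On a piece with $e^2\le\nu/s_k$, (6) gives $q_k\lesssim(s_k/s)^\beta$. By Cauchy–Schwarz and $\beta\le1$,

$$\|r\,\mathbb I_{U_k}\|_1\lesssim\sqrt{(s_k/s)^\beta\,\nu/s_k}\le\sqrt{(\sigma/s)^\beta\,\nu/\sigma}=\epsilon_n .$$

Summing over the pieces proves (b).

*Proof of (c) and (d).* Condition on the $Z_i$ of all these batches and on the labels of the pilot batches. This determines the sets $F_k$, the function $R$, all weights $w_{k,i}$ and the validity of (2). It also determines $\mathbb I\{\tilde f\in I\}$ on $\{R>0\}$, because on $F_k$ this indicator equals $\mathbb I\{\hat\eta_k'\in I\}$. The label noises of the second runs remain independent and centered.

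Let $\zeta^\circ=\sum_k\zeta_k^\circ\,\mathbb I_{F_k}$. The $F_k$ are disjoint. So, for any $u$ determined by the conditioning, (2) and Hoeffding's inequality give

$$\mathbb P\bigl(|\langle\zeta^\circ,u\rangle|>x\bigr)\le2\exp(-Nx^2/\|u\|^2). \tag{8}$$

Both $\zeta$ and $\zeta^\circ$ vanish on $\{R=0\}$, and $\|\zeta-\zeta^\circ\|\le\sqrt{(J+1)/n}\lesssim\kappa$. A union bound in (8) now proves (c).

For (d), fix $B>0$ and let

$$V=\{\Lambda_\theta(\cdot,\tilde f)\,\mathbb I\{R>0\}:\|\theta\|_1\le B\}\subset L^2 .$$

This set is determined by the conditioning, and it is the convex hull of $2m|\mathcal I|$ functions of norm at most $B$. Projection is a contraction, so by (8) the process $X_v=\langle\zeta^\circ,[v]_{4R}\rangle$ satisfies the hypothesis of (F3). Hence $\sup_V|X_v|\lesssim\kappa B$. Replacing $\zeta^\circ$ by $\zeta$ adds $O(\kappa B)$.

A union bound over the $O(\ell)$ values $B=2^i/n\le2n$, $i\ge0$, covers all $\|\theta\|_1\le n$. For larger $\theta$, the left side of (d) is at most $4\lesssim\kappa n$. ∎

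#### Step 3: Multicalibration with little movement

Condition on an outcome of Step 2 that satisfies Lemma 2. If $\alpha<K\ell\epsilon_n$, replace $(r_1,r_2)$ by $(0,r_1+r_2)$. In both cases,

$$\|r_1\|_1\lesssim\alpha/K,\qquad\|r_2\|\lesssim\chi/K. \tag{9}$$

**Lemma 3.** *From $\lceil2\ell\rceil+1$ further batches one can compute a score $f$ that, with probability $1-O(\ell\delta_0)$, is $\alpha$-multicalibrated and satisfies $\|f-\tilde f\|\lesssim\|r_2\|+\kappa$.*

*Proof.* *The prediction rule.* Fix weights $\theta$ and a point $z$, and write $\Theta=\|\theta\|_1$ and $\Lambda(v)=\Lambda_\theta(z,v)$. The function $\Lambda$ is constant between consecutive points of $\mathcal E$, and $|\Lambda|\le\Theta$. For $v\in[0,1]\setminus\mathcal E$, put

$$H(v)=\tilde f(z)+\Lambda(v)-v .$$

Choose a point $v^*$ as follows.

- If $R(z)>0$ and $|\Lambda(\tilde f(z))|\le4R(z)$, let $v^*=\tilde f(z)+\Lambda(\tilde f(z))$. By Lemma 2(a), this is a zero of $H$.
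- Otherwise, let $v^*=\inf\{v\in[0,1]\setminus\mathcal E:H(v)\le0\}$, with $\inf\emptyset=1$.

In both cases $H(v^*-)\ge0$ if $v^*>0$, and $H(v^*+)\le0$ if $v^*<1$. Put $u=v^*-\tilde f(z)$. Fix $\iota\in(0,1/n]$ smaller than every gap in $\mathcal E$, and define the prediction $f_\theta(z)$ as follows.

- If $v^*\notin\mathcal E$, predict $v^*$. Then $\Lambda(v^*)=u$.
- If $v^*\in\mathcal E\setminus\{0,1\}$, then $\Lambda(v^*-\iota)\ge u\ge\Lambda(v^*+\iota)$. Randomize between $v^*\pm\iota$ so that $\Lambda$ has mean $u$.
- If $v^*=0$, predict $\iota$. Then $\Lambda(\iota)\le u\le0$.
- If $v^*=1$, predict $1-\iota$. Then $\Lambda(1-\iota)\ge u\ge0$.

In every case $|u|\le\Theta$. Since $\eta\in[0,1]$, the mean of $(\eta(z)-f_\theta)\Lambda(f_\theta)$ is at most $(\eta(z)-v^*)u+\iota\Theta$. Regarding $u$ as a function of $z$, we get

$$\mathbb E\bigl[(Y-f_\theta)\Lambda_\theta(Z,f_\theta)\bigr]\le\langle\eta-\tilde f,u\rangle-\|u\|^2+\iota\Theta\le\tfrac14+\tfrac\alpha2\Theta. \tag{10}$$

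*A sharper bound.* We claim that, pointwise,

$$|\zeta|\cdot\bigl|u-[\Lambda(\tilde f)]_{4R}\bigr|\le u^2/2 .$$

The left side vanishes unless $R>0$ and $|\Lambda(\tilde f)|>4R$. In that case $H$ is continuous and nonzero at every point within $4R$ of $\tilde f$, so $|u|>4R$. The left side is then at most $R(|u|+4R)\le u^2/2$.

By the claim and Lemma 2(d),

$$|\langle\zeta,u\rangle|\le O(\kappa)(\Theta+1/n)+\|u\|^2/2 .$$

Also $|\langle r_1,u\rangle|\le\|r_1\|_1\Theta$ and $|\langle r_2,u\rangle|\le\|r_2\|^2+\|u\|^2/4$. Insert these bounds in the middle expression of (10) and use (9). For large $K$,

$$\mathbb E\bigl[(Y-f_\theta)\Lambda_\theta(Z,f_\theta)\bigr]\le\tfrac\alpha2\Theta+\|r_2\|^2+\tfrac1n-\tfrac14\|u\|^2. \tag{11}$$

*One run.* Start from $\theta_{1,T}=\kappa/|\mathcal T|$. On the $t$-th example of a batch, draw a prediction $v_t$ from $f_{\theta_t}(Z_t)$ and set

$$x_{t,T}=(Y_t-v_t)\,T(Z_t,v_t),\qquad\theta_{t+1,T}=\theta_{t,T}\bigl(1+\kappa(x_{t,T}-\alpha/2)\bigr).$$

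The weights stay positive. The run returns the score that picks $t\le N$ uniformly at random and applies $f_{\theta_t}$. Write $\Theta_t$ and $u_t$ for the quantities associated with $\theta_t$. Given the past, the increment $\Theta_{t+1}-\Theta_t$ has mean

$$\kappa\Bigl(\mathbb E\bigl[(Y-f_{\theta_t})\Lambda_{\theta_t}(Z,f_{\theta_t})\bigr]-\tfrac\alpha2\Theta_t\Bigr). \tag{12}$$

*Multicalibration.* By (10) and (12), $\mathbb E\,\Theta_{N+1}\le\kappa+\kappa N/4\le\kappa N$. By Markov's inequality, except with probability $\exp(-\ell)$, every test satisfies

$$\theta_{N+1,T}/\theta_{1,T}\le|\mathcal T|N\exp(\ell)\le\exp(2\ell).$$

Take logarithms and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives

$$\frac1N\sum_tx_{t,T}\le\frac\alpha2+4\kappa+\frac{2\ell}{\kappa N}=\frac\alpha2+6\kappa .$$

By Azuma's inequality, except with probability $O(\delta_0)$, the average of the conditional means of $x_{t,T}$ is at most $\alpha/2+8\kappa\le\alpha$ for every $T$. That average is $\pm\Delta_{h_j,I}$ of the returned score, which is therefore $\alpha$-multicalibrated.

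*Movement.* Let $U=N^{-1}\sum_t\|u_t\|^2$. Sum (12) over $t$, and use (11), $\Theta_1=\kappa$ and $\Theta_{N+1}\ge0$. We obtain $\mathbb E\,U\le4(\|r_2\|^2+1/n+1/N)$. So $U\lesssim\|r_2\|^2+\kappa^2$ with probability at least $1/2$.

Perform $\lceil2\ell\rceil$ independent runs. With probability $1-O(\ell\delta_0)$, all of them are $\alpha$-multicalibrated and at least one satisfies the bound on $U$. On the last batch, compute for each run the empirical mean of $N^{-1}\sum_tu_t(Z)^2\in[0,1]$, and return the run that minimizes it. By (F1), the selected run also has $U\lesssim\|r_2\|^2+\kappa^2$. Finally, $\|f-\tilde f\|\le\sqrt U+\iota$. ∎

#### Step 4: The bias bound

Steps 2 and 3 use at most $3\ell+4\le7\ell$ batches, and they succeed with probability at least $1-\delta$. As in Barbera et al. (2026), conditioning on $Z$ and the seed gives

$$\Delta_{g,I}(f)=\mathbb E\bigl[(\mathbb E[Y\mid X]-\eta)(g-\gamma)\mathbb I_{B_I}\bigr]+\Delta_{\gamma,I}(f). \tag{13}$$

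The first term has absolute value at most $\mathbb P(B_I)\lambda_I\varphi_I$. The second equals $\Delta_{h,I}(f)+\langle(\eta-f)\mathbb I_{B_I},\gamma-h\rangle$, and $|\Delta_{h,I}(f)|\le\|a\|_1\alpha$.

If $\mathbb I\{f\in I\}\ne\mathbb I\{\tilde f\in I\}$, then an endpoint lies between $f$ and $\tilde f$. In that case $|f-\tilde f|\ge\operatorname{dist}(\tilde f)\ge|\zeta|$. Since $\eta-f=-\zeta-r_1-r_2-(f-\tilde f)$, it follows that, pointwise,

$$\bigl|(\eta-f)\mathbb I_{B_I}+\zeta\,\mathbb I\{\tilde f\in I\}\bigr|\le|r_1|+|r_2|+2|f-\tilde f| .$$

Using $|\gamma-h|\le1$, Lemma 2(c) and Lemma 3, we conclude that

$$\bigl|\langle(\eta-f)\mathbb I_{B_I},\gamma-h\rangle\bigr|\lesssim\kappa(1+\|a\|_1)+\|r_1\|_1+\psi(\|r_2\|+\kappa).$$

By (9), $\psi\le1$ and $\kappa\lesssim\alpha/K$, the left side is at most $(1+\|a\|_1)\alpha+\psi\chi$ once $K$ is large. This proves the bound.

*Removing the seed.* Suppose that no value of $Z$ has probability above $1/n$. Sort the $n$ sample points lexicographically, and take these points and the intervals they leave as cells. By (F4), except with probability $\exp(-\ell)$, every cell has probability $O(\ell/n)$. Draw one independent seed for each cell and fix it.

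For $u\in\mathcal H\cup\{\gamma\}$, the new $\Delta_{u,I}$ is a sum of independent terms bounded by the cell probabilities, and its mean is the old $\Delta_{u,I}$. The squared cell probabilities sum to $O(\ell/n)$. By Hoeffding's inequality, except with probability $O(\delta_0)$, all these quantities change by $O(\ell/\sqrt n)\le\alpha$. Identity (13) holds for the new score, which completes the proof. ∎

### A.3 Proof of Corollary 1

Use half of the sample to divide each coordinate axis into at most $n+1$ ordered bins, namely the observed values and the gaps they leave. By (F4), with probability $1-\delta/2$, every gap has probability $O(\log(dn/\delta)/n)$.

Moving each threshold of a tree to a bin boundary changes the tree only on the union of at most $2^D$ gaps. The change has norm $\widetilde O(n^{-1/2})$. Restricting to rounded trees therefore increases $e$ by $\widetilde O(Cn^{-1/2})$ and $\psi$ by $\widetilde O(n^{-1/2})$.

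Arrange the bins of each axis in a dyadic hierarchy with $L=O(\log n)$ levels. Let the dictionary consist of the indicators of all products of dyadic ranges in $\min\{D,d\}$ coordinates. For a fixed choice of coordinates and levels, these sets are disjoint. Hence $M\le(dL)^D$, and $\log m=O(D\log(dn))$.

A range of bins is a disjoint union of at most $2L$ dyadic ranges, and a tree has at most $2^D$ leaves. So a rounded tree equals $a^\top\mathbf h$ with $\|a\|_1\le(4L)^D$.

Apply Theorem 1 to the other half of the sample, with budget $C(4L)^D$, confidence parameter $\delta/2$ and $\alpha=K\ell\epsilon_n$. Then $\nu=\widetilde O(C^2d^D/n)$. If $\nu>1$ or $\alpha>1$, the claim is trivial. Otherwise $\epsilon_n\ge\sqrt\nu$, so this tolerance is admissible. When no margin is given, use margin $(0,\nu^{1/3})$. Do the same when $s<\nu^{1/3}$, since then $\nu^{1/3}\le\sqrt{\nu/s}$. As $e,\psi\le1$, the rounding errors are absorbed in $\widetilde O(\epsilon)$. ∎

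### A.4 Proof of Proposition 1

Let $X=Z$ be uniform on $\{-1,1\}$, let $\mathcal I=\{[0,1]\}$, and put $t=\sqrt{2\alpha}\le1/4$. Take

$$\eta=\tfrac12+tZ,\qquad f=f_0=\tfrac12,\qquad h_\pm=\tfrac12(1\pm tZ).$$

Then $h_+^2+h_-^2\le1$, $\eta-f_0=h_+-h_-$ and $\operatorname{dist}(\eta)\ge1/4$. Moreover $\Delta_{h_\pm,I}(f)=\pm t^2/2=\pm\alpha$. The group $\{Z=1\}$ has bias $t$. ∎

### A.5 Proof of Theorem 2

**Part (a).** Put $t=(256n)^{-1/(3+\beta)}\le1/4$, $q=t^\beta$ and $k=\lfloor1/t\rfloor$. Let $Z$ equal each of $1,\dots,k$ with probability $q/k$, and $0$ otherwise. Take $h_j=\mathbb I\{Z=j\}$ for $1\le j\le k$. Draw $\omega\in\{-1,1\}^k$ uniformly, and set

$$f_0(j)=\tfrac12,\qquad\eta(j)=\tfrac12+t\omega_j\quad(j\ge1),\qquad f_0(0)=\eta(0)=\tfrac14 .$$

Then $M=1$, and $e=0$ with $C=1$. The margin $(\beta,1/4)$ holds because $\operatorname{dist}(\eta)$ equals $t$ with probability $t^\beta$ and $1/4$ otherwise.

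Let $g_\pm=\mathbb I\{Z\ge1,\ \omega_Z=\pm1\}$. On $g_+$ a prediction below $1/2$ is too low by at least $t$. On $g_-$ a prediction of at least $1/2$ is too high by at least $t$. Therefore

$$\Delta_{g_+,[0,1/2)}(f)-\Delta_{g_-,[1/2,1]}(f)\ge t\,\mathbb P\bigl(Z\ge1,\ \mathbb I\{f\ge\tfrac12\}\ne\mathbb I\{\omega_Z=1\}\bigr).$$

The sample laws for two sign vectors that differ in one coordinate have Kullback–Leibler divergence at most

$$n\cdot\frac qk\cdot\frac{4t^2}{1/4-t^2}\le43\,nt^{3+\beta}\le\frac12 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. So every guess of $\omega_j$ is wrong with probability at least $1/4$, and the displayed difference has mean at least $tq/4$. For some $\omega$, one of its two terms has expected absolute value at least $t^{1+\beta}/8$.

**Part (b).** Put

$$k=\Bigl\lfloor\frac{\sqrt M}{100s}\Bigr\rfloor,\qquad b=\Bigl\lfloor\frac{Mn}{k^3}\Bigr\rfloor,\qquad t=\frac1{4\sqrt n},\qquad a=\frac k{\sqrt n}.$$

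The assumptions give $1\le k\le\sqrt n$, $ns^2/k\ge100$ and $Mn/k^3\ge10^4ns^2/k$. Hence $b\ge6144\,ns^2/k\ge384$.

Let $Z=(Z_{ij})$ be uniform on $\{-1,1\}^{k\times b}$. The dictionary consists of the $2kb\le2n^2$ functions $a\,\mathbb I\{Z_{ij}=\pm1\}$, and its overlap is $a^2kb\le M$. Draw $\mathbf j=(j_1,\dots,j_k)$ uniformly from $\{1,\dots,b\}^k$, and set

$$f_0=\tfrac12,\qquad\eta=\tfrac12+t\sum_iZ_{ij_i}\in[\tfrac14,\tfrac34].$$

The function $\eta-f_0$ is a combination of dictionary elements with $\ell_1$ norm $2kt/a=1/2$, so $e=0$.

Let $g_\pm=\mathbb I\{\pm(\eta-\frac12)>0\}$ and $V_{\mathbf j}=g_+-g_-$. Let $\bar V$ be the posterior mean of $V_{\mathbf j}$ given the sample. We claim that

$$\mathbb E\|\bar V\|^2\le6/b. \tag{14}$$

To prove this, let $\mathbf j'$ be a conditionally independent draw from the posterior, so that $\mathbb E\|\bar V\|^2=\mathbb E\langle V_{\mathbf j},V_{\mathbf j'}\rangle$. The function $V_{\mathbf j}$ is a symmetric function of $k$ independent signs, with mean zero and norm at most one. If $\mathbf j$ and $\mathbf j'$ agree in $i$ positions, then $\langle V_{\mathbf j},V_{\mathbf j'}\rangle$ is the sum of its squared Fourier coefficients on the subsets of those positions. A fixed nonempty set lies in a uniformly random $i$-subset with probability at most $i/k$. By symmetry, the sum is therefore at most $i/k$. Hence

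$$\mathbb E\|\bar V\|^2\le\mathbb P(j_1=j_1')\le\mathbb E\sum_j\pi_j^2,$$

where $\pi$ is the posterior law of $j_1$ given the sample and $j_2,\dots,j_k$. The last step is Jensen's inequality.

Fix $j_2,\dots,j_k$. Let $Q$ be the law of the sample when the label mean is $\eta_0=\frac12+t\sum_{i\ge2}Z_{ij_i}$. Let $L_j$ be the likelihood ratio of the hypothesis $j_1=j$ with respect to $Q$. Then

$$\mathbb E_Q[L_jL_{j'}]=\Bigl(1+t^2\,\mathbb E\frac{Z_{1j}Z_{1j'}}{\eta_0(1-\eta_0)}\Bigr)^n .$$

This equals $1$ if $j\ne j'$, and it is at most $\exp(1/3)\le2$ if $j=j'$. So $\bar L=b^{-1}\sum_jL_j$ has mean one and variance at most $1/b$ under $Q$. Since $\pi_j=L_j/(b\bar L)$, splitting on the event $\bar L\ge1/2$ gives

$$\mathbb E\sum_j\pi_j^2=\mathbb E_Q\Bigl[\bar L\sum_j\pi_j^2\Bigr]\le\frac2{b^2}\sum_j\mathbb E_QL_j^2+\frac12\,Q\bigl(\bar L<\tfrac12\bigr)\le\frac4b+\frac2b .$$

This proves (14).

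Now suppose that $\mathbb E\|f-\eta\|^2\le s^2$ for every $\mathbf j$. Then $(\mathbb E\|f-\frac12\|^2)^{1/2}\le s+t\sqrt k$. Given the sample, the score is independent of $\mathbf j$. By (14) and the two lower bounds on $b$,

$$\mathbb E\langle f-\tfrac12,V_{\mathbf j}\rangle=\mathbb E\langle f-\tfrac12,\bar V\rangle\le(s+t\sqrt k)\sqrt{6/b}\le t\sqrt k/4 .$$

Khintchine's inequality gives $\langle\eta-\frac12,V_{\mathbf j}\rangle=t\,\mathbb E|\sum_iZ_{ij_i}|\ge t\sqrt k/2$. Therefore

$$\mathbb E\bigl[\Delta_{g_+,I}(f)-\Delta_{g_-,I}(f)\bigr]\ge t\sqrt k/4 .$$

For some $\mathbf j$, one of the two groups has $\mathbb E|\Delta_{g,I}(f)|\ge\sqrt{k/n}/32$. The claim follows from $k\ge\sqrt M/(200s)$. ∎

### A.6 Proof of Proposition 2

Work on the event of Lemmas 2 and 3. Since $|\zeta|\le s$ and $\kappa\lesssim\nu^{1/3}\le s$,

$$\|f-\eta\|\le\|\zeta\|+\|r_1+r_2\|+\|f-\tilde f\|\lesssim s+\sqrt\ell\,e .$$

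Now let $1/2\in\mathcal E$, so that $|\tilde f-\frac12|\ge|\zeta|$. Suppose that $f$ and $\eta$ lead to different decisions at a point. Then $1/2$ lies between $\eta$ and $\tilde f$, or between $\tilde f$ and $f$.

In the first case,

$$|\eta-\tfrac12|=|\eta-\tilde f|-|\tilde f-\tfrac12|\le|r_1+r_2| .$$

In the second case $|\zeta|\le|\tilde f-\frac12|\le|f-\tilde f|$, so

$$|\eta-\tfrac12|\le|r_1+r_2|+2|f-\tilde f| .$$

The accuracy gap is the mean of $2|\eta-\frac12|$ times the indicator that the decisions differ. By Lemma 3 and (9), for large $K$,

$$\mathrm{Acc}(\eta)-\mathrm{Acc}(f)\le2\|r_1\|_1+2\|r_2\|+4\|f-\tilde f\|\le\alpha+\chi .\qquad∎$$
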